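# An exact variance bound for diffusion exponents when the mean squared displacement is a power law only beyond a given lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian particle path with stationary increments is observed at $N$ times. Its mean squared displacement is known to equal $\sigma^2t^\alpha$ only at lags $t\ge\tau$, where $\tau\to\infty$ and $\tau\log^2\tau/N\to0$. For $0<\alpha<2$, we show that the minimax mean squared error for $\alpha$, locally around fractional Brownian motion, is asymptotically $V(\alpha)\tau/N$, where
$$V(\alpha)=\frac{4\pi}{(1+\alpha)^2}\,\frac{\Gamma^2((1+\alpha)/2)}{\Gamma^2(\alpha/2)}.$$
An unknown offset in the mean squared displacement multiplies this constant by $(1+1/\alpha)^2$. For $\alpha<3/2$ and no offset, the generalized least squares estimator of Zhang, Crizer, Schoenfisch, Hill and Didier comes arbitrarily close to the bound. With the best choice of $m$ lags, its asymptotic variance exceeds $V(\alpha)$ by an amount of exact order $m^{-2-2\alpha}$. Logarithmically spaced lags lose at least a multiple of $m^{-1}\log m$. In the same local model, we also find the maximin power for detecting unequal exponents among a fixed number of independent paths.

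## 1 Introduction

In this paper, we determine how far the estimation and testing protocols of Zhang, Crizer, Schoenfisch, Hill and Didier [18] can be improved once the smallest usable lag has been fixed. The answer is an explicit lower bound that applies to every procedure based on the observed paths.

Let $X(1),\dots,X(N)$ be the positions of a tracer particle, with $X(0)=0$. Its diffusion exponent is usually estimated from the time-averaged mean squared displacement (TAMSD)
$$M_N(t)=\frac1{N-t}\sum_{j=1}^{N-t}\{X(j+t)-X(j)\}^2 .$$
Instrumental errors and short-time physics distort the mean squared displacement (MSD) $\mathbb EX^2(t)$ at small $t$. The analyst therefore picks a lag $\tau$ beyond which the power law $\sigma^2t^\alpha$ is trusted, and regresses $\log M_N(t)$ on $\log t$ over some lags $t\ge\tau$.

Didier and Zhang [4] found the limit law of the ordinary least squares slope. For $\alpha<3/2$, Zhang et al. [18] added a bias correction and generalized least squares (GLS) weights, and used the result to test for fluid heterogeneity. They call their estimator nearly optimal. GLS theory, however, only compares linear fits on a given set of lags. It leaves open what can be gained from other lags or other statistics.

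Efficiency bounds are known for fractional processes whose short-lag behavior is specified parametrically, with or without noise [3, 13, 15]. Under a smoothness condition on the spectrum at frequency zero, the optimal rate is known [7]. Kent and Wood [8] studied GLS on log-variograms, and the choice of fitting range has been examined by simulation [9, 10]. Noise-robust estimators appear in [2, 12]. The simulations of Ling et al. [12] use an MSD that is distorted below a fixed lag and exact above it, which is the situation treated here. We know of no earlier efficiency bound for the case where this distortion is left unspecified.

We work with Gaussian processes whose spectrum is close to that of fractional Brownian motion (fBm), under the growth condition (2.3) on $\tau$. We obtain

- (i) the exact local asymptotic minimax risk for every $0<\alpha<2$, including the cost of unknown lower order terms in the MSD;
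- (ii) for $\alpha<3/2$ and no such terms, the exact order in $m$ of the gap between this bound and the best asymptotic variance of the estimator of [18] with $m$ lags;
- (iii) the exact local asymptotic maximin power against unequal exponents, for intra- and interfluid tests with a fixed number of independent paths.

The problem of weighting all lags beyond $\tau$ is scale invariant. The Mellin transform turns it into a Wiener–Hopf problem whose symbol factors into Gamma functions. A duality argument then produces a short-lag distortion that is equally hard for every estimator.

Several ingredients have precedents. Treating regression design under correlated errors as a quadrature problem goes back to Sacks and Ylvisaker [14], and bump functions and graded meshes are standard in quadrature theory. For $\alpha<1/2$, the limiting TAMSD covariance is proportional to that of the even part of an fBm, for which Dzhaparidze and van Zanten [6] gave an explicit representation.

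Section 2 describes the model. Sections 3 and 4 present the results on estimation and testing, and Section 5 concludes. Appendix A lists the classical facts we use. Appendices B and C contain the lemmas, the theorems and their proofs.

## 2 Background

Put $c_z=\pi^{-1}\Gamma(1+z)\sin(\pi z/2)$, so that
$$c_z\int_{\mathbb R}(1-\cos wx)|x|^{-1-z}dx=|w|^z,\qquad 0<\operatorname{Re}z<2. \tag{2.1}$$
The unit increments of an fBm with MSD $t^\alpha$ have covariances $\int_{-\pi}^\pi e^{ijx}f_\alpha(x)dx$, where
$$f_\alpha(x)=\sum_{k\in\mathbb Z}\tilde f_\alpha(x+2\pi k),\qquad \tilde f_\alpha(x)=c_\alpha(1-\cos x)|x|^{-1-\alpha}.$$
Its increments over $[y,y+w_k]$ and $[0,w_l]$ have covariance
$$g_{kl}(y)=\tfrac12\big\{|y+w_k|^\alpha+|y-w_l|^\alpha-|y|^\alpha-|y+w_k-w_l|^\alpha\big\}. \tag{2.2}$$
Throughout, $\tau=\tau(N)$ is an integer with
$$\tau\to\infty,\qquad \tau\log^2\tau/N\to0. \tag{2.3}$$

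**The estimator of [18].** Fix $\mathbf w=(w_1,\dots,w_m)$ with $m\ge2$ and $1\le w_1<\dots<w_m$, and use the lags $t_k=\lceil w_k\tau\rceil$. With $t_k/\tau$ in place of $w_k$, set
$$\Upsilon_{kl}(\alpha)=\frac{2}{N(w_kw_l)^\alpha}\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)g_{kl}^2(j/\tau).$$
Evaluate $\Upsilon$ at the ordinary least squares slope. The estimator $A_{\mathbf w}$ is the slope in the GLS regression of $\log M_N(t_k)+\Upsilon_{kk}/2$ on $\log t_k$ with covariance matrix $\Upsilon$.

**The model.** Fix $\alpha\in(0,2)$ and a finite, possibly empty, set $\mathcal G\subset[0,\alpha)$. Let $\mathcal P_\tau(\eta)$ consist of the laws of centered Gaussian sequences with stationary increments and $X(0)=0$ that satisfy the following conditions for some $\sigma>0$, some $\alpha'$ with $|\alpha'-\alpha|\le\eta$, and some real $b_\gamma$.

- **(M1)** $\mathbb EX^2(t)=\sigma^2t^{\alpha'}+\sum_{\gamma\in\mathcal G}b_\gamma t^\gamma$ for all integers $t\ge\tau$.
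- **(M2)** The increments have a spectral density $f$ with $|f/(\sigma^2f_{\alpha'})-1|\le\eta$.

We take $\eta\in(0,1)$ so small that $[\alpha-\eta,\alpha+\eta]$ lies inside $(0,2)$ and above $\mathcal G$. The law $P$ then determines $\alpha(P)=\alpha'$ and $\boldsymbol\xi(P)=(\log\sigma^2,\alpha')$. A *local sequence* is a sequence $P_N\in\mathcal P_\tau(\eta_N)$ with $\eta_N\to0$.

**Example 2.1.** An fBm with exponent $\alpha$ belongs to every $\mathcal P_\tau(\eta)$. Add independent stationary Gaussian noise whose correlations vanish from lag $\tau$ on, and recenter at time zero. Beyond $\tau$, this shifts the MSD by a constant. So (M1) holds with $\mathcal G=\{0\}$, and (M2) asks that the noise be spectrally small.

**Remark 2.1.** Condition (M2) only localizes the problem, and the lower bounds hold for any larger class. Condition (M1) takes $\tau$ as given. Further knowledge of the short lags can allow greater accuracy, and we do not address the choice of $\tau$.

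## 3 Optimal TAMSD-based estimation

**(a) The variance bound.** Define
$$V(\alpha)=\frac{4\pi}{(1+\alpha)^2}\frac{\Gamma^2((1+\alpha)/2)}{\Gamma^2(\alpha/2)},\qquad V_{\mathcal G}(\alpha)=V(\alpha)\prod_{\gamma\in\mathcal G}\Big(1+\frac1{\alpha-\gamma}\Big)^2 . \tag{3.1}$$
Consider the normalized minimax risk
$$R_N(\eta)=\frac N\tau\,\inf_{\hat\alpha}\sup_{P\in\mathcal P_\tau(\eta)}\mathbb E_P\{\hat\alpha-\alpha(P)\}^2,$$
where $\hat\alpha$ ranges over all estimators based on $X(1),\dots,X(N)$. For $0<\alpha<2$ and under (2.3), Theorem C.1 states that
$$\liminf_{N\to\infty}R_N(\eta)\ge V_{\mathcal G}(\alpha)\quad\text{for each }\eta,\qquad \lim_{\eta\to0}\limsup_{N\to\infty}R_N(\eta)=V_{\mathcal G}(\alpha). \tag{3.2}$$
The upper bound is approached by functions of finitely many TAMSD values at lags $t\ge\tau$. Their weights depend on the center $\alpha$ of the neighborhood.

| $\alpha$ | 0.25 | 0.5 | 0.75 | 1 | 1.25 | 1.5 | 1.75 |
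|---|---|---|---|---|---|---|---|
| $V(\alpha)$ | 0.29 | 0.64 | 0.87 | 1 | 1.07 | 1.10 | 1.11 |
| $V_{\{0\}}(\alpha)$ | 7.29 | 5.74 | 4.72 | 4 | 3.47 | 3.06 | 2.73 |

*Table 1. The bound without and with an unknown offset.*

**Remark 3.1.** The conclusion of [18] asks for robustness to added noise. In the setting of Example 2.1, (3.2) gives its exact cost: a factor $(1+1/\alpha)^2$ in path length, which is $9$ at $\alpha=1/2$. Variance inflation factors like the product in (3.1) also occur in bias-reduced log-periodogram regression [1].

**(b) How many lags, and which?** Let $0<\alpha<3/2$ and $\mathcal G=\emptyset$. The statements (3.3)–(3.5) below form Theorem C.2. Along every local sequence, and in particular for fBm,
$$\sqrt{N/\tau}\,\{A_{\mathbf w}-\alpha(P_N)\}\xrightarrow{d}\mathcal N(0,V_{\mathbf w}), \tag{3.3}$$
where $V_{\mathbf w}$ is given by (C.1). There are constants $c,C>0$, depending only on $\alpha$, such that for all $m\ge2$,
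$$c\,m^{-2-2\alpha}\le\inf_{1\le w_1<\dots<w_m}V_{\mathbf w}-V(\alpha)\le C\,m^{-2-2\alpha}. \tag{3.4}$$
Thus the estimator of [18] never attains the bound with finitely many lags, but it comes arbitrarily close.

The usual lag sets approach the bound much more slowly. Whenever $w_1=1$,
$$V_{\mathbf w}-V(\alpha)\ge c\,\{\min(1,\log w_2)+1/w_m\}. \tag{3.5}$$
Minimizing the right side over the spacing gives the first two rows of Table 2.

| lags | excess variance |
|---|---|
| $w_k=1+(k-1)h$, any $h>0$ | at least $c\,m^{-1/2}$ |
| $w_k=\rho^{k-1}$, any $\rho>1$ | at least $c\,m^{-1}\log m$ |
| graded design below | of order $m^{-2-2\alpha}$ |

*Table 2. Excess asymptotic variance of GLS with $m$ lags, for $0<\alpha<3/2$.*

The *graded design* of order $n$ is built in the variable $y=\log w$.

1. Cut $[0,1]$ into cells at the points $(i/n)^{3+2\alpha}$, $0\le i\le n$.
2. For $1\le k\le n$, cut $[k,k+1]$ into $\lceil n/k^2\rceil$ equal cells.
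3. Use the endpoints and midpoints of all cells.

This gives at most $4n$ cells and $8n+1$ lags.

**Remark 3.2.** In (3.4), the limit $N\to\infty$ is taken first. The graded design clusters near the first lag, so resolving it with integer lags requires $\tau$ to be large relative to $m$.

## 4 Testing heterogeneity

Suppose a fixed number of independent paths, each with law in $\mathcal P_\tau(\eta)$, is divided into $q\ge2$ groups of sizes $\nu_1,\dots,\nu_q$. The paths in group $i$ share the parameter $\boldsymbol\xi_i$, with exponent $\alpha_i$. Their short-lag distortions may differ. The intrafluid problem of [18] has all $\nu_i=1$, and the interfluid problem has $q=2$.

For fixed $d>0$, we test
$$H_0:\ \boldsymbol\xi_1=\dots=\boldsymbol\xi_q\qquad\text{against}\qquad H_d:\ \frac N\tau\sum_i\nu_i(\alpha_i-\bar\alpha)^2\ge d^2,$$
where $\bar\alpha=\sum\nu_i\alpha_i/\sum\nu_i$. Let $\pi_N(\eta)$ be the supremum, over tests of level $\epsilon\in(0,1)$, of the infimum of the power over $H_d$. Put
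$$\pi_*=\mathbb P\big\{\chi^2_{q-1}\big(d^2/V_{\mathcal G}(\alpha)\big)>\chi^2_{q-1,\epsilon}\big\}.$$
Here $\chi^2_{q-1}(\cdot)$ is a noncentral chi-square variable and $\chi^2_{q-1,\epsilon}$ is the upper $\epsilon$-quantile of the central law. For $0<\alpha<2$ and under (2.3), Theorem C.3 states that
$$\limsup_{N\to\infty}\pi_N(\eta)\le\pi_*\quad\text{for each }\eta,\qquad \lim_{\eta\to0}\liminf_{N\to\infty}\pi_N(\eta)=\pi_*. \tag{4.1}$$
The bound is approached by a chi-square test on the estimated exponents alone. Against $H_d$, the estimated diffusivities therefore add no worst-case asymptotic power.

## 5 Conclusion

Near fBm, the information about $\alpha$ left after discarding the power law below lag $\tau$ has a closed form. It determines both the best estimation error and the best worst-case power against unequal exponents. For $\alpha<3/2$ and a pure power law beyond $\tau$, all the remaining first-order gain over the estimator of [18] can be obtained by changing its lags.

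We have not found the sharp constant in (3.4). Nor have we treated a power law that holds only on a bounded window of lags.

## Appendix A. Classical results

Write $s=1+\alpha$ and $\ell=\alpha+1/2$. Let $\mathbb H$ be the real Hilbert space of functions in the Hardy space $H^2$ of $\{\operatorname{Re}z<\ell\}$ that are real on the real axis, with
$$\|G\|_{\mathbb H}^2=\frac1{2\pi}\int_{\mathbb R}|G(\ell+i\lambda)|^2d\lambda .$$

**(F1) Hardy spaces.** Values and derivatives at interior points are bounded functionals. In particular, $|G(\alpha)|\le\|G\|_{\mathbb H}$, with equality for multiples of $(1+\alpha-z)^{-1}$. If $G(\gamma)=0$ for a real $\gamma<\ell$, then division by $B_\gamma(z)=(z-\gamma)/(2\ell-\gamma-z)$ gives an element of $\mathbb H$ with the same norm.

If $G\in\mathbb H$ and $|G(z)|\asymp|\ell+1-z|^{-p}$ throughout the half-plane, with $p>1/2$, then $G$ is outer. By the Beurling–Lax theorem [11], the functions $w^zG(z)$, $w\ge1$, then span a dense subspace of $\mathbb H$.

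**(F2) Stirling's formula.** $\Gamma(\zeta+\alpha)/\Gamma(\zeta)\sim\zeta^\alpha$ as $|\zeta|\to\infty$, uniformly in $|\arg\zeta|\le\pi-\delta$ for each $\delta>0$.

**(F3) Local asymptotic normality** [16, Chapters 9 and 15; 17, Section 3.11]. Suppose that, for each real $h$,
$$\log\frac{dP_{N,h}}{dP_{N,0}}=h\Delta_N-\tfrac12h^2J+o_P(1),\qquad \Delta_N\xrightarrow{d}\mathcal N(0,J),$$
under $P_{N,0}$. Then all estimators $\hat h_N$ satisfy
$$\lim_{K\to\infty}\liminf_N\sup_{|h|\le K}\mathbb E_{N,h}(\hat h_N-h)^2\ge1/J,$$
with $1/0=\infty$. Also, along a subsequence, the power functions of any sequence of tests converge pointwise to that of a test in the experiment $\mathcal N(\sqrt Jh,1)$. The latter statement extends to finite products of such experiments.

**(F4) Interpolation error** (the fractional Bramble–Hilbert lemma [5] and Sobolev embedding). Let $1<s<3$. Let $L_I\varphi$ be the quadratic interpolant of $\varphi$ at the endpoints and midpoint of an interval $I$. Then
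$$\sup_I|\varphi-L_I\varphi|\le C|I|^{s-1/2}|\varphi|_{H^s(I)}.$$
Here $|\cdot|_{H^s(I)}$ is the Sobolev–Slobodeckij seminorm. For nonoverlapping intervals, $\sum_I|\varphi|^2_{H^s(I)}\le C\|\varphi\|^2_{H^s(\mathbb R)}$.

## Appendix B. Some lemmas

The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to the real even functions in $L^2(\mathbb R)$, and $\hat u(x)=\int e^{-iwx}u(w)dw$. Constants $c,C>0$ may vary from line to line.

A *weight* is a finitely supported real measure $a=\sum a_k\delta_{w_k}$ on $[1,\infty)$. Put
$$Q_a(z)=\sum a_kw_k^z,\qquad e_a(x)=c_\alpha|x|^{-1-\alpha}\sum a_k(1-\cos w_kx),\qquad v(a)=4\pi\|e_a\|^2 .$$
If $\alpha<3/2$, every weight is called *admissible*. If $\alpha\ge3/2$, admissibility means $Q_a(2)=0$; this plays the role of the higher order increments in [8]. In both cases $e_a\in L^2$. An admissible weight is *calibrated* if
$$Q_a(\alpha)=0,\qquad Q_a'(\alpha)=1,\qquad Q_a(\gamma)=0\quad(\gamma\in\mathcal G). \tag{B.1}$$

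The first lemma solves the weighting problem. Define
$$\Phi(z)=\frac{\Gamma(1-z/2)}{(2\alpha+1-z)\,\Gamma(1+\alpha-z/2)},\qquad \Psi(z)=\frac{\Phi(z)}{\Phi(\alpha)} .$$

**Lemma B.1.** *The functions $\Psi Q_a$, with $a$ admissible, form a dense subspace of $\mathbb H$, and*
$$v(a)=V(\alpha)\,\|\Psi Q_a\|_{\mathbb H}^2. \tag{B.2}$$
*The infimum of $v(a)$ over calibrated weights is $V_{\mathcal G}(\alpha)$.*

*Proof.* By (2.1),
$$\int_0^\infty e_a(x)x^{\alpha-z}dx=\frac{c_\alpha Q_a(z)}{2c_z},\qquad 0<\operatorname{Re}z<2 .$$
If $Q_a(2)=0$, this extends analytically to $0<\operatorname{Re}z<4$. For admissible $a$, it therefore holds on the line $\operatorname{Re}z=\ell$.

The reflection and duplication formulas give
$$\frac1{c_z}=\frac{\sqrt\pi\,2^{1-z}\,\Gamma(1-z/2)}{z\,\Gamma((1+z)/2)} .$$
On the line we have $\bar z=2\alpha+1-z$. Conjugating the denominator shows that $|c_z|^{-1}=\sqrt\pi\,2^{1/2-\alpha}|\Phi(z)|$ there. By the Mellin–Plancherel identity,
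$$v(a)=4^{1-\alpha}\pi^2c_\alpha^2\Phi^2(\alpha)\cdot\frac1{2\pi}\int|(\Psi Q_a)(\ell+i\lambda)|^2d\lambda .$$
The prefactor equals $V(\alpha)$, because
$$c_\alpha\Phi(\alpha)=\frac{2^\alpha\,\Gamma((1+\alpha)/2)}{\sqrt\pi\,(1+\alpha)\,\Gamma(\alpha/2)} .$$

If $\alpha<3/2$, then $\Psi$ is holomorphic and zero-free on $\operatorname{Re}z\le\ell$. By (F2), $|\Psi|\asymp|\ell+1-z|^{-s}$ there. Membership in $\mathbb H$ and density follow from (F1).

If $\alpha\ge3/2$, the same reasoning applies to $(z-2)\Psi(z)$, with exponent $\alpha$ in place of $s$. The zero of an admissible $Q_a$ cancels the pole of $\Psi$ at $2$, so $\Psi Q_a\in\mathbb H$. For $w\ge1$ and $\rho>1$, the function $w^z(\rho^{z-2}-1)/\log\rho$ is an admissible $Q_a$. As $\rho\downarrow1$, its product with $\Psi$ tends to $w^z(z-2)\Psi$ in $\mathbb H$, by dominated convergence. Density again follows from (F1).

For $G=\Psi Q_a$, conditions (B.1) read $G(\alpha)=0$, $G'(\alpha)=1$ and $G(\gamma)=0$. Any such $G\in\mathbb H$ factors as $G=G_1B_\alpha\prod_\gamma B_\gamma$. Since $B_\alpha'(\alpha)=1$, (F1) gives
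$$1=G'(\alpha)\le\|G\|_{\mathbb H}\prod_\gamma\frac{\alpha-\gamma}{1+\alpha-\gamma}.$$
Equality holds when $G_1$ is a multiple of $(1+\alpha-z)^{-1}$. Finally, a dense linear subspace meets a closed affine subspace of finite codimension in a dense subset of the latter. So the minimum over $\mathbb H$ equals the infimum over calibrated weights. ∎

We next construct the least favorable distortion. Fix an even $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. For $0\le z<2$, let $U_z(w)=(1-\chi(w))|w|^z$. Let $\mathcal D$ be the set of even $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=0$.

By (2.1) and Fourier inversion, $U_z$ and $\psi$ have the form $\int(1-\cos wx)S(x)dx$, with respective densities
$$S_z(x)=c_z|x|^{-1-z}+\tfrac1{2\pi}\widehat{\chi|\cdot|^z}(x),\qquad S_\psi=-\tfrac1{2\pi}\hat\psi . \tag{B.3}$$
For $x\ne0$, we have $-2\pi x^4S_z(x)=\widehat{U_z^{(4)}}(x)$. The function $U_z^{(4)}$ and its $z$-derivatives are integrable. Hence
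$$|\partial_z^jS_z(x)|\le C|x|^{-4},\qquad |x|\ge1,\quad j=0,1,2, \tag{B.4}$$
locally uniformly in $z\in(0,2)$. The case $j=0$ also holds at $z=0$.

Consider the functions
$$u=\partial_zU_z|_{z=\alpha}+bU_\alpha+\sum_\gamma b_\gamma U_\gamma+\psi,\qquad b,b_\gamma\in\mathbb R,\quad\psi\in\mathcal D. \tag{B.5}$$
Let $S_u$ be the corresponding density, and put $r_u=|x|^{1+\alpha}S_u/c_\alpha$. Define $r_\psi$ in the same way. Fix $\kappa$ with $0<4\kappa<\min(1,2-\alpha)$, and set
$$\omega(x)=\min(|x|^{-\kappa},|x|^{-1}).$$
By (B.3) and (B.4), $|r_u|\le C\omega$.

**Lemma B.2.** *The infimum of $\|r_u\|^2/4\pi$ over the functions (B.5) is $1/V_{\mathcal G}(\alpha)$.*

*Proof.* Let $\mathcal E$ be the closure of $\{e_a:a\text{ admissible}\}$. We have $(r_\psi,e_a)=\sum a_k\psi(w_k)=0$, and likewise
$$(r_u,e_a)=Q_a'(\alpha)+bQ_a(\alpha)+\sum_\gamma b_\gamma Q_a(\gamma). \tag{B.6}$$

We claim that $\{r_\psi:\psi\in\mathcal D\}$ is dense in $\mathcal E^\perp$. Given $r\in\mathcal E^\perp$, put $S=c_\alpha|x|^{-1-\alpha}r$ and
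$$U(w)=\int\{1-\cos wx-w^2(1-\cos x)\}S(x)dx .$$
The expression in braces is bounded by $C(1+w^4)\min(1,x^4)$. So $U$ is continuous and even, with $U(0)=0$. For $w\ge1$, the weight $\delta_w-w^2\delta_1$ is admissible, which gives $U(w)=0$.

Test $U$ against Schwartz functions whose Fourier transforms vanish near the origin. This shows that the bounded function $\hat U$ equals $-2\pi S$ almost everywhere. Therefore $U\in H^s(\mathbb R)$, with support in $[-1,1]$. Dilation and mollification give even functions $\psi_n\in C_c^\infty(-1,1)$ converging to $U$ in $H^s$. Since $s>1/2$, we have $\psi_n(0)\to0$. Thus $\psi_n-\psi_n(0)\chi\in\mathcal D$ also converges to $U$, and the corresponding functions $r_\psi$ converge to $r$. This proves the claim.

It follows that the infimum of $\|r_u\|$ over $\psi$ is the norm of the functional (B.6) on $\mathcal E$. Minimizing over $b$ and the $b_\gamma$ gives the norm of $Q'_a(\alpha)$ on the common kernel of $Q_a(\alpha)$ and the $Q_a(\gamma)$. By Lemma B.1, that norm is $(4\pi/V_{\mathcal G}(\alpha))^{1/2}$. ∎

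The next lemma transfers this calculation to a finite sample. For even $r$, let $T_N(r)$ be the $N\times N$ matrix with entries
$$\int_{\mathbb R}e^{i(j-k)x}r(\tau x)\tilde f_\alpha(x)dx,$$
and put $K_N(r)=T_N(1)^{-1/2}T_N(r)T_N(1)^{-1/2}$.

**Lemma B.3.** *Let $p\in\{2,4\}$. Then $\operatorname{tr}K_N(r)^p\le CN/\tau$, uniformly over $|r|\le\omega$. For each fixed $r$ bounded by a multiple of $\omega$,*
$$\limsup_N\frac\tau N\operatorname{tr}K_N(r)^p\le\frac1{2\pi}\int_{\mathbb R}r^p .$$

*Proof.* The eigenvalues of $K_N(r)$ are $\int r(\tau x)|\phi_i|^2\tilde f_\alpha$. Here $\phi_1,\dots,\phi_N$ is a basis of $\operatorname{span}\{e^{ijx}:1\le j\le N\}$ that is orthonormal in $L^2(\mathbb R,\tilde f_\alpha)$, and hence in $L^2((-\pi,\pi),f_\alpha)$.

The sum $\sum_i|\phi_i(x)|^2$ is the largest value of $|\phi(x)|^2$ over unit vectors $\phi$ in this span. Write $\phi$ as its convolution with the Dirichlet kernel and apply the Cauchy–Schwarz inequality. This gives the classical bound
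$$\sum_i|\phi_i(x)|^2\le\frac N{2\pi}\,(F_N*f_\alpha^{-1})(x),$$
where $f_\alpha^{-1}=1/f_\alpha$ and $F_N$ is the Fejér kernel with unit integral. By Jensen's inequality,
$$\frac\tau N\operatorname{tr}K_N(r)^p\le\frac1{2\pi}\int r^p(x)W_N(x/\tau)dx,\qquad W_N=\tilde f_\alpha\cdot(F_N*f_\alpha^{-1}). \tag{B.7}$$

We have $F_N(y)\le C\min(N,N^{-1}y^{-2})$ for $|y|\le\pi$, and $f_\alpha^{-1}(x)\asymp|x|^{\alpha-1}$ for $|x|\le3\pi/2$. For $0<|x|\le\pi$ and $0<\delta\le1/2$, splitting the convolution at $|y|=\delta|x|$ gives
$$(F_N*f_\alpha^{-1})(x)\le\sup_{|y|\le\delta|x|}f_\alpha^{-1}(x-y)+C_\delta\frac{|x|^{\alpha-1}}{N|x|}. \tag{B.8}$$
For $|x|\le\pi/2$, the last term comes from scaling and the finiteness of $\int_{|y|>\delta}y^{-2}|1-y|^{\alpha-1}dy$. For $|x|>\pi/2$, it comes from the integrability of $f_\alpha^{-1}$. For $|x|\le1/N$, scaling by $N$ instead gives the bound $CN^{1-\alpha}$.

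Thus $F_N*f_\alpha^{-1}\le C\max(|x|,1/N)^{\alpha-1}$ on $[-\pi,\pi]$. For $|x|>\pi$, we have $\tilde f_\alpha(x)\le C\operatorname{dist}(x,2\pi\mathbb Z)^2$, so $W_N$ is bounded there. Altogether,
$$W_N(x/\tau)\le C\big(1+|x|^{-(\alpha-1)_+}\big).$$
This bound is integrable against $\omega^p$, which proves the first assertion.

As $x\to0$, $f_\alpha(x)\sim\tilde f_\alpha(x)\sim c_\alpha|x|^{1-\alpha}/2$. Letting $N\to\infty$ and then $\delta\to0$ in (B.8) gives $\limsup_N W_N(x/\tau)\le1$ for $x\neq0$. The reverse Fatou lemma applied to (B.7) proves the second assertion. ∎

**Lemma B.4.** *Fix $u$ as in (B.5). For each real $h$ there is a local sequence $P_{N,h}$, defined for large $N$, with $\alpha(P_{N,h})=\alpha+h\sqrt{\tau/N}$. Membership in $\mathcal P_\tau(\eta)$ holds eventually, uniformly for bounded $h$. Every subsequence has a further subsequence along which the hypothesis of (F3) holds with some $J\le\|r_u\|^2/4\pi$.*

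*Proof.* For small $\theta$, set
$$\mu_\theta=|w|^\alpha+e^{b\theta}U_{\alpha+\theta}-U_\alpha+\theta\Big(\sum_\gamma b_\gamma U_\gamma+\psi\Big).$$
For $|w|\ge1$, this equals $e^{b\theta}|w|^{\alpha+\theta}+\theta\sum b_\gamma|w|^\gamma$. Write its density as $c_\alpha|x|^{-1-\alpha}(1+\rho_\theta(x))$. Use (B.3) for $|x|\le1$, recalling that every $\gamma$ is less than $\alpha$, and use (B.4) for $|x|\ge1$. Uniformly in $x$, we obtain
$$|\rho_\theta-\theta r_u|\le C\theta^2\omega \tag{B.9}$$
and
$$c_\alpha|x|^{-1-\alpha}(1+\rho_\theta)=e^{b\theta}c_{\alpha+\theta}|x|^{-1-\alpha-\theta}\max(1,|x|)^\theta\,(1+O(\theta)). \tag{B.10}$$
In particular, the density is positive, so $\mu_\theta$ is an MSD.

Let $P_{N,h}$ have MSD $\tau^\alpha\mu_\theta(t/\tau)$, with $\theta=h\sqrt{\tau/N}$. Then (M1) holds with $\alpha'=\alpha+\theta$ and $\sigma^2=e^{b\theta}\tau^{-\theta}$. By (B.10), the ratio in (M2) at $x\in[-\pi,\pi]$ is a weighted average of the numbers
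$$\max(1,\tau|x+2\pi k|)^\theta(1+O(\theta)),\qquad k\in\mathbb Z.$$
The weights are at most $C(1+|k|)^{-1-\alpha-\theta}$. The ratio is therefore $1+O(|\theta|\log\tau)$, which tends to $1$ by (2.3).

Let $Z$ be the vector of increments multiplied by $T_N(1)^{-1/2}$. It is standard normal under $P_{N,0}$ and has covariance $I+K_N(\rho_\theta)$ under $P_{N,h}$. Put $K=\sqrt{\tau/N}\,K_N(r_u)$. Lemma B.3 and (B.9) give
$$\operatorname{tr}(K_N(\rho_\theta)-hK)^2\to0,\qquad \operatorname{tr}K^4\to0,\qquad \limsup\tfrac12\operatorname{tr}K^2\le\|r_u\|^2/4\pi .$$
In an eigenbasis of $K_N(\rho_\theta)$, with eigenvalues $\lambda_i$, the log-likelihood ratio is
$$\frac12\sum_i\Big\{\frac{\lambda_iZ_i^2}{1+\lambda_i}-\log(1+\lambda_i)\Big\}.$$
Since $\max|\lambda_i|\to0$ and $\sum\lambda_i^2=O(1)$, this equals
$$\tfrac h2(Z^TKZ-\operatorname{tr}K)-\tfrac{h^2}4\operatorname{tr}K^2+o_P(1).$$
Pass to a subsequence on which $\frac12\operatorname{tr}K^2\to J$. Lyapunov's theorem then gives $\frac12(Z^TKZ-\operatorname{tr}K)\xrightarrow{d}\mathcal N(0,J)$. ∎

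The following lemma identifies $v(a)$ as an asymptotic variance.

**Lemma B.5.** *Let $a$ be admissible, and let $t_k=\lceil w_k\tau\rceil$. Let $a_N=\sum a_{N,k}\delta_{t_k/\tau}$ be admissible, with $a_{N,k}\to a_k$. Along a local sequence, put*
$$Y_N(a)=\sigma^{-2}\tau^{-\alpha'}\sum_ka_{N,k}M_N(t_k).$$
*Then $\sqrt{N/\tau}\,\{Y_N(a)-\mathbb EY_N(a)\}$ converges in law to $\mathcal N(0,v(a))$. Its variance tends to $v(a)$, and its fourth moment is bounded.*

*Proof.* Let $n=N-t_m$ and $D_k(j)=\sigma^{-1}\tau^{-\alpha'/2}\{X(j+t_k)-X(j)\}$. These variables have bounded variances. So $Y_N(a)$ differs by $O(\tau/N)$ in $L^2$ from
$$Y=\frac1n\sum_{j=1}^n\sum_ka_{N,k}D_k^2(j).$$
Write $Y$ as a symmetric quadratic form in independent standard normal variables. It suffices to show that $(N/\tau)\operatorname{Var}Y\to v(a)$ and that the operator norm of the form is $o(\sqrt{\tau/N})$. Lyapunov's theorem then applies. Moreover, the fourth moment of any centered Gaussian quadratic form is at most $15$ times its squared variance.

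By (M2), the covariance matrix of the increments lies between $1-\eta_N$ and $1+\eta_N$ times that of the fBm with parameters $\sigma^2,\alpha'$. The Hilbert–Schmidt and operator norms of the form lie within the same factors of their fBm values. We may therefore assume that $X$ is this fBm.

Use (2.2) with exponent $\alpha'$ and nodes $t_k/\tau$. Then
$$\frac n\tau\operatorname{Var}Y=\frac2\tau\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\sum_{k,l}a_{N,k}a_{N,l}\,g_{kl}^2(j/\tau). \tag{B.11}$$
As $|y|\to\infty$, uniformly for large $N$,
$$g_{kl}(y)=\frac{\alpha'(\alpha'-1)}2\,\frac{t_kt_l}{\tau^2}\,|y|^{\alpha'-2}+O(|y|^{\alpha'-3}). \tag{B.12}$$
The inner sum in (B.11) is thus $O(|y|^{2\alpha'-4})$, and it is $O(|y|^{2\alpha'-5})$ when $Q_{a_N}(2)=0$. By dominated convergence, (B.11) tends to $2\int_{\mathbb R}\sum a_ka_lg_{kl}^2$, now with exponent $\alpha$ and nodes $w_k$.

To evaluate this limit, note that
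$$g_{kl}(y)=\frac{c_\alpha}2\int e^{iyx}(e^{iw_kx}-1)(e^{-iw_lx}-1)|x|^{-1-\alpha}dx .$$
For $\alpha<3/2$, Plancherel's theorem shows that the limit is $4\pi\int e_a^2=v(a)$. If $Q_a(2)=0$, both integrals are holomorphic in $0<\operatorname{Re}\alpha<2$. They therefore agree for $\alpha\ge3/2$ as well.

For the operator norm, fix $0<\beta<\min(1,2-\alpha)$. By (B.12) and the row sum bound, the covariance matrix of $(n^{-1/2}D_k(j))_{j\le n}$ has norm $O((\tau/N)^\beta)$. If $\alpha<3/2$, choosing $\beta>1/2$ finishes the proof.

If $\alpha\ge3/2$, let $E_k=D_k-(t_k/t_1)D_1$. The leading terms of (B.12) cancel in the autocovariance of $E_k$. Hence the covariance matrix of $(n^{-1/2}E_k(j))_{j\le n}$ has norm $O(\tau/N)$. Admissibility gives
$$\sum_ka_{N,k}D_k^2=\sum_ka_{N,k}\{E_k^2+2(t_k/t_1)E_kD_1\}.$$
The form associated with the inner product of two jointly Gaussian vectors has norm at most the geometric mean of the norms of their covariance matrices. The operator norm of $Y$ is therefore $O((\tau/N)^{(1+\beta)/2})$. ∎

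The last lemma describes the ideal weights when $\alpha<3/2$ and $\mathcal G=\emptyset$. The extremal function in Lemma B.1 is then
$$G_*(z)=\frac{z-\alpha}{(1+\alpha-z)^2}.$$
Put $L(\zeta)=(G_*/\Psi)(\ell-\zeta)$. Let $\mathsf k$ be the tempered distribution with Fourier transform $L(i\lambda)$.

**Lemma B.6.** *Let $0<\alpha<3/2$. Then $\mathsf k\in H^{-s}(\mathbb R)$, and the following statements hold.*

*(i) For $0<\delta\le1$, there is a real function $\mathsf k_\delta$ supported in $[0,\infty)$ such that $\|\mathsf k-\mathsf k_\delta\|^2_{H^{-s}}\le C\delta$ and*
$$|\mathsf k_\delta(y)|\le Ce^{-y/4}\min\{\delta^{-s},\max(1,y^{-s})\}.$$

*(ii) On some half-line $[y_0,\infty)$, $\mathsf k$ is a continuous function of constant sign with $|\mathsf k(y)|\ge ce^{-y/2}$.*

*(iii) There are $h_0\in(0,1)$ and $\varphi\in C_c^\infty(-1,1)$, with $\varphi(0)=0$, such that $|\langle\mathsf k,\varphi(\cdot/h)\rangle|\ge ch^{-\alpha}$ for $0<h\le h_0$.*

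*Proof.* The function $L$ is meromorphic, and all its poles lie on the negative real axis. Its only pole in $\operatorname{Re}\zeta>-3/2$ is at $-1/2$. That pole is double if $\alpha\ne1$ and simple if $\alpha=1$. By (F2), $L(\zeta)\sim c_*\zeta^\alpha$ at infinity in $|\arg\zeta|\le3\pi/4$, with $c_*\ne0$. In particular, $\mathsf k\in H^{-s}$.

(i) Let $\mathsf k_\delta$ be the inverse Laplace transform of $L(\zeta)(1+\delta\zeta)^{-3}$. It is continuous and vanishes for $y<0$. Also,
$$\|\mathsf k-\mathsf k_\delta\|^2_{H^{-s}}\le C\int\frac{\min(1,\delta^2\lambda^2)}{1+\lambda^2}d\lambda\le C\delta .$$
For $y>0$, move the inversion contour to the rays $-1/4+te^{\pm2\pi i/3}$, $t\ge0$. This gives
$$|\mathsf k_\delta(y)|\le Ce^{-y/4}\int_0^\infty(1+t)^\alpha(1+\delta t)^{-3}e^{-ty/2}dt,$$
which implies the stated bound.

(ii) Letting $\delta\to0$ represents $\mathsf k$ on $(0,\infty)$ by the integral of $e^{\zeta y}L(\zeta)/2\pi i$ along the same rays. Move their vertex to $-1$. The residue at $-1/2$ gives
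$$\mathsf k(y)=(d_0+d_1y)e^{-y/2}+O(e^{-y}),\qquad y\ge1,$$
with $(d_0,d_1)\ne(0,0)$.

(iii) By dominated convergence on the Fourier side, $h^\alpha\langle\mathsf k,\varphi(\cdot/h)\rangle\to c_*\langle\mathsf d,\varphi\rangle$ as $h\to0$. Here $\mathsf d$ has Laplace transform $\zeta^\alpha$. If $\alpha=1$, it is the derivative of the Dirac mass at $0$. Otherwise, it equals $y^{-1-\alpha}/\Gamma(-\alpha)$ on $y>0$. In either case, some permitted $\varphi$ gives a nonzero limit. ∎

## Appendix C. The variance bound, the choice of lags and the power bound

We use the following diagonal argument twice. If a procedure does not depend on $\eta$ and satisfies an asymptotic bound along every local sequence, then it satisfies that bound uniformly over $\mathcal P_\tau(\eta)$ as $N\to\infty$ and then $\eta\to0$. Otherwise, violations at $\eta=1/j$ and increasing sample sizes $N_j$ would form part of a local sequence violating the bound.

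**Theorem C.1.** *Let $0<\alpha<2$, let $\mathcal G\subset[0,\alpha)$ be finite, and assume (2.3). Then (3.2) holds.*

*Proof.* Fix $\eta$ and take a subsequence realizing $\liminf R_N(\eta)$. For any $u$ in (B.5), Lemma B.4 and (F3) show that this limit is at least $4\pi/\|r_u\|^2$. Lemma B.2 now gives the lower bound.

For the upper bound, fix a calibrated weight $a$. Also fix an admissible weight $a^\circ$ with $Q_{a^\circ}(\alpha)=1$ and $Q_{a^\circ}(\gamma)=0$ for $\gamma\in\mathcal G$. Let the nodes $w_k$ include both supports, with at least $|\mathcal G|+1$ nodes.

Consider the constraints $Q(\gamma)=0$, together with $Q(2)=0$ when $\alpha\ge3/2$. Their matrix is a generalized Vandermonde matrix of full row rank, so the projection onto its kernel depends continuously on the nodes. We thus obtain weights $a_N$ and $a_N^\circ$ on the nodes $t_k/\tau$ that satisfy these constraints exactly. Their masses converge to those of $a$ and $a^\circ$.

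Put $\varrho_N=Q_{a_N}/Q_{a_N^\circ}$. On a small fixed closed interval $I$ centered at $\alpha$, these functions converge in $C^2$ to $\varrho=Q_a/Q_{a^\circ}$. Here $\varrho(\alpha)=0$ and $\varrho'(\alpha)=1$, and we may assume $\varrho'>1/2$ on $I$. Define $\hat A$ as the solution in $I$ of
$$\varrho_N(\hat A)=\frac{\sum_ka_{N,k}M_N(t_k)}{\sum_ka^\circ_{N,k}M_N(t_k)},$$
and put $\hat A=\alpha$ if there is none.

Along a local sequence, (M1) gives $\mathbb EY_N(a)=Q_{a_N}(\alpha')$ and $\mathbb EY_N(a^\circ)=Q_{a_N^\circ}(\alpha')$. Let $\bar Y$ and $\bar Y^\circ$ be the two centered variables. Taylor's formula gives
$$\Big|\hat A-\alpha'-\frac{\bar Y-\varrho_N(\alpha')\bar Y^\circ}{Q_{a_N^\circ}(\alpha')\varrho_N'(\alpha')}\Big|\le C\{\bar Y^2+(\bar Y^\circ)^2\}$$
when $(\bar Y,\bar Y^\circ)$ lies in a fixed small ball. Since $\hat A$ is bounded, the inequality also holds outside that ball, with a larger $C$.

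By Lemma B.5, the right side is $O(\tau/N)$ in $L^2$. The denominator tends to $1$, and $\varrho_N(\alpha')\to0$. Hence $\sqrt{N/\tau}\,(\hat A-\alpha')$ converges in law to $\mathcal N(0,v(a))$, with convergence of second moments.

The diagonal argument gives $\lim_\eta\limsup_NR_N(\eta)\le v(a)$. Taking the infimum over calibrated $a$ and using Lemma B.1 completes the proof. ∎

**Theorem C.2.** *Let $0<\alpha<3/2$ and $\mathcal G=\emptyset$, and assume (2.3). Then (3.3)–(3.5) hold, with*
$$V_{\mathbf w}=\min\{v(a):a\text{ calibrated and supported in }\{w_1,\dots,w_m\}\}. \tag{C.1}$$
*The graded design attains the order in (3.4).*

*Proof.* **The limit law.** By Lemma B.5, the Cramér–Wold device and the delta method, the vector with entries
$$\sqrt{N/\tau}\,\log\{M_N(t_k)/(\sigma^2t_k^{\alpha'})\}$$
converges to $\mathcal N(0,\Sigma)$. Here $\Sigma_{kl}=4\pi(e_{\delta_{w_k}},e_{\delta_{w_l}})/(w_kw_l)^\alpha$, which is positive definite. In particular, the ordinary least squares slope tends to $\alpha$ in probability.

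The Riemann sum argument for (B.11) applies to any sequence of exponents tending to $\alpha$. So the estimated matrix $(N/\tau)\Upsilon$ converges in probability to $\Sigma$, and the bias correction is $O_P(\tau/N)$. By the Gauss–Markov theorem, (3.3) holds with variance
$$\min\Big\{\mathbf p^T\Sigma\mathbf p:\ \sum p_k=0,\ \sum p_k\log w_k=1\Big\}.$$
Substituting $a_k=p_kw_k^{-\alpha}$ gives (C.1).

**Reduction to quadrature.** The function $G_*$ has norm $1$. It is the element of least norm in the affine space $\{G(\alpha)=0,\ G'(\alpha)=1\}$. For calibrated $a$, (B.2) and the Pythagorean theorem give
$$v(a)-V(\alpha)=V(\alpha)\|\Psi Q_a-G_*\|^2_{\mathbb H}.$$
Put $\mathsf a=\sum a_kw_k^\ell\,\delta_{\log w_k}$. Its Fourier transform is $Q_a(\ell-i\lambda)$, and $|\Psi(\ell-i\lambda)|\asymp(1+|\lambda|)^{-s}$. Therefore, for every weight $a$,
$$\|\Psi Q_a-G_*\|_{\mathbb H}\asymp\|\mathsf a-\mathsf k\|_{H^{-s}}. \tag{C.2}$$

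**Lower bounds.** If a nonzero $\varphi\in C_c^\infty(\mathbb R)$ vanishes at every $\log w_k$, then (C.2) gives
$$V_{\mathbf w}-V(\alpha)\ge c\,\langle\mathsf k,\varphi\rangle^2/\|\varphi\|^2_{H^s}. \tag{C.3}$$

Cut $[y_0,y_0+1]$ into $2m$ equal cells. At least $m$ of them have no node in their interior. In each of these, place a rescaled copy of a fixed nonnegative smooth bump of height $1$, and let $\varphi$ be the sum. Lemma B.6(ii) gives $|\langle\mathsf k,\varphi\rangle|\ge c$. Interpolation between $L^2$ and $H^3$ gives $\|\varphi\|_{H^s}\le Cm^s$. So (C.3) proves the lower bound in (3.4).

Next, take a translate of a fixed bump, supported in $(y_1,y_1+1)$ with $y_1=\max(y_0,\log w_m)$. Then (C.3) gives the lower bound $ce^{-y_1}\ge c'/w_m$.

If $w_1=1$, take instead $\varphi(\cdot/h)$ from Lemma B.6(iii), with $h=\min(h_0,\log w_2)$. It vanishes at all nodes, and its $H^s$ norm is at most $Ch^{1/2-s}$. So (C.3) gives the lower bound $ch$. The last two bounds prove (3.5).

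**Upper bound.** Take the cells $I$ of the graded design of order $n$, and put $\delta=n^{-2s-1}$. Define a measure on the design nodes by
$$\langle\mathsf a,\varphi\rangle=\sum_I\int_I\mathsf k_\delta\,L_I\varphi .$$
By (F4), the Cauchy–Schwarz inequality and Lemma B.6(i),
$$\|\mathsf a-\mathsf k\|^2_{H^{-s}}\le C\delta+Ce^{-n/2}+C\sum_I|I|^{2s-1}\Big(\int_I|\mathsf k_\delta|\Big)^2 .$$
The term $e^{-n/2}$ accounts for $y>n+1$. The cells contribute to the last sum as follows.

- The first cell, $[0,\delta]$, contributes $O(\delta)$.
- For $1\le i<n$, the cell starting at $y=(i/n)^{2s+1}$ has length at most $Cy/i$. It contributes at most $C(y/i)^{2s+1}y^{-2s}=C\delta$.
- The cells in $[k,k+1]$ together contribute at most $Ce^{-k/2}(k^2/n)^{2s}$.

Summing gives $\|\mathsf a-\mathsf k\|_{H^{-s}}\le Cn^{-s}$.

By (C.2) and (F1), the corresponding weight satisfies $|Q_a(\alpha)|+|Q_a'(\alpha)-1|\le Cn^{-s}$. It can be calibrated by changing its masses at the design nodes $w=1$ and $w=e$ by $O(n^{-s})$. Hence $V_{\mathbf w}-V(\alpha)\le Cn^{-2s}$, with at most $8n+1$ lags. Adding lags cannot increase (C.1), so the upper bound in (3.4) follows for $m\ge9$. Enlarging $C$ covers the remaining values of $m$. ∎

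**Theorem C.3.** *Under the assumptions of Theorem C.1, with $q$, the $\nu_i$, $d$ and $\epsilon$ fixed, (4.1) holds.*

*Proof.* Fix $u$, and give the paths in group $i$ the law $P_{N,h_i}$ of Lemma B.4. The choice $h_1=\dots=h_q=0$ lies in $H_0$. For large $N$, every choice with $\sum\nu_ih_i=0$ and $\sum\nu_ih_i^2=d^2$ lies in $H_d$.

Along subsequences, (F3) and sufficiency reduce the problem to observing a normal vector with identity covariance and mean $(\sqrt{J\nu_i}\,h_i)_i$. The alternatives above form a sphere of radius $d\sqrt J$ in a subspace of dimension $q-1$. Apply the Neyman–Pearson lemma to the uniform mixture on this sphere. The average power, and hence the least power, is at most
$$\mathbb P\{\chi^2_{q-1}(Jd^2)>\chi^2_{q-1,\epsilon}\}.$$
Since $J\le\|r_u\|^2/4\pi$, Lemma B.2 gives the first assertion.

For the converse, compute the estimator $\hat A$ of Theorem C.1 on each path. Let $\bar A_i$ be the group averages and $\bar A$ the overall average. For a fixed $\epsilon'<\epsilon$, reject when
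$$T=\frac N{\tau\,v(a)}\sum_i\nu_i(\bar A_i-\bar A)^2>\chi^2_{q-1,\epsilon'} .$$
Along local sequences, $T=|\mathbf m_N+\mathbf Z_N|^2$. Here $\mathbf Z_N\xrightarrow{d}\mathcal N(0,I_{q-1})$, and $\mathbf m_N$ is deterministic with
$$|\mathbf m_N|^2=\frac N{\tau\,v(a)}\sum_i\nu_i(\alpha_i-\bar\alpha)^2 .$$
Weak convergence to a nondegenerate normal law is uniform over balls. The rejection probability therefore tends to $\epsilon'$ under $H_0$. Under $H_d$, its lower limit is at least
$$\mathbb P\{\chi^2_{q-1}(d^2/v(a))>\chi^2_{q-1,\epsilon'}\}.$$
By the diagonal argument, the test has level $\epsilon$ for small $\eta$ and large $N$, and this power bound holds in the iterated limit. Let $\epsilon'\uparrow\epsilon$ and $v(a)\downarrow V_{\mathcal G}(\alpha)$. ∎
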